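# When the Necessary and the Sufficient Observability Conditions Coincide in Graph SLAM-Based Calibration of Multiple Microphone Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous microphone arrays can be calibrated by graph simultaneous localization and mapping (SLAM). The measurements are the directions of arrival at the non-reference arrays, the time differences of arrival, and the displacements of a moving source. One necessary and one sufficient condition are known for the Fisher information matrix (FIM) of this problem to be nonsingular. We determine how many arrays it takes to make them equivalent. Suppose that the source emits from $n$ distinct positions that are not on one circle, and that no line contains $n-1$ of them. Then the conditions coincide whenever there are at least 8, 5 or 3 arrays, for $n=4$, $n=5$ or $n\ge6$, respectively. Examples show that none of these numbers can be lowered. The proof rests on a sharp geometric bound: such a set has at most 6, 3 or 1 viewpoints at which its bearings fail to fix a pose to first order. For at least three arrays and $n\ge17$, or $n\ge6$ if the positions are not on one circle, we also list all scenes with a singular FIM. They form three families, one of which can satisfy the necessary condition with arbitrarily many arrays.

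## I. INTRODUCTION

Before several microphone arrays can locate sounds together, their positions, orientations, time offsets and clock drifts must be estimated. Graph SLAM does this by treating the arrays as landmarks and a moving sound source as the robot. The measurements are directions of arrival (DOA), time differences of arrival (TDOA) and source displacements. The problem is called observable when its FIM is nonsingular. This is a local property, and global uniqueness is not considered here.

For a single array, necessary and sufficient observability conditions were given in [3]. He et al. [1] treated multiple arrays. They obtained a necessary condition, proposed a sufficient one, and found some unobservable motions. Wang et al. [2] extended the analysis to unequal emission intervals and reformulated the sufficient condition. Later work added further timing measurements [4]. The necessary condition tests one array at a time, whereas the sufficient condition requires an observable pair of arrays. These papers do not determine how far apart the two are.

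The answer depends on a question from camera pose estimation: from how many viewpoints can the bearings of a fixed point set have a singular pose Jacobian? For three points, these viewpoints fill a cylinder [5]. Pascual-Escudero et al. [6] showed that four generic noncoplanar points have between two and six, and they also treated four coplanar points. It is classical that the points seen from such a viewpoint lie on a horopter curve [7], [8].

In this paper, we establish the following exact values. Here $n$ counts the distinct source positions, which are assumed not to lie on one circle and not to have $n-1$ members on a line.

| | $n=4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|
| Largest number of singular viewpoints | 6 | 3 | 1 |
| Least number of arrays for which the two conditions always coincide | 8 | 5 | 3 |

The value 6 is due to [6] for generic tetrahedra, and we give a short proof that covers every tetrahedron. The value 1 is closely related to the classical uniqueness of the twisted cubic through six points. To our knowledge, the value 3 and the second row are new. For at least three arrays, we then classify the unobservable scenes with $n\ge6$, except for concyclic positions with $n\le16$. The general proofs are collected in the Appendix.

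**Notation:** The inner product, cross product and Euclidean norm are written $a\cdot b$, $a\times b$ and $\|a\|$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The dimension of the kernel of $A$ is $\operatorname{null}A$. For a point $(x,y,z)$ we write $\zeta=x+\iota y$, where $\iota=\sqrt{-1}$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. The Graph SLAM Model

There are $N\ge2$ static arrays with pairwise distinct positions $p_i\in\mathbb R^3$ and orientations $R_i\in SO(3)$. Array 1 is the reference and fixes the frame and the clock. The source emits at known times $t_1<\dots<t_K$, with $K\ge3$, from positions $s_1,\dots,s_K$, none of which is an array position. Positions may repeat. Put
$$S=\{s_1,\dots,s_K\},\qquad n=|S|,\qquad d_i^k=\|s_k-p_i\|,\qquad u_i^k=\frac{s_k-p_i}{d_i^k}.$$

At each emission, every array $i\ge2$ provides the DOA and the TDOA
$$R_i^{\mathrm T}u_i^k,\qquad \frac{d_i^k-d_1^k}{c}+\tau_i+\delta_it_k, \tag{1}$$
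where $c$ is the known speed of sound. The displacements $s_{k+1}-s_k$ are measured too. The unknowns are all $s_k$ and the eight parameters $(p_i,R_i,\tau_i,\delta_i)$ of each array $i\ge2$. We call a choice of their values a *scene*.

This is the model of [1], with the general emission times of [2]. The DOA of the reference array is not used, and Remark 2 describes the effect of adding it. Rotations are expressed in regular local coordinates, such as Euler angles away from gimbal lock. Geometric statements are made in any convenient Cartesian frame.

### B. The FIM, the Known Conditions, and the Problem

Let $J$ be the Jacobian of all measurements. Under additive Gaussian noise with a fixed positive definite covariance $\Sigma$, the FIM is $J^{\mathrm T}\Sigma^{-1}J$. A scene is therefore *observable* exactly when $\operatorname{null}J=0$.

Call a vector in $\mathbb R^K$ *affine in time* if its entries have the form $\alpha+\beta t_k$. Fix a $(K-2)\times K$ matrix $\Pi$ whose kernel consists of these vectors, and set
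$$\bar T=\Pi\,[u_1^1,\dots,u_1^K]^{\mathrm T}.$$
For $i\ge2$, let $\bar L_i$ be the Jacobian of the measurements (1) of array $i$ with respect to its own eight parameters. Up to elementary operations and zero rows, these are the matrices of the same names in [1], [2]. The known conditions are as follows.

- **(Nec)** The matrices $\bar T,\bar L_2,\dots,\bar L_N$ have full column rank.
- **(Suf)** For some $j\ge2$, the scene with only arrays $1$ and $j$ is observable, and $\bar L_i$ has full column rank for every other $i\ge2$.

Observability implies (Nec) [1, Thm. 2]. Condition (Suf) implies observability [2, Thm. 3], where its first part is written as full column rank of $[\bar L_j\ \bar T]$. Both implications also follow from the Proposition below.

*Problem:* Determine how many arrays force (Nec) and (Suf) to coincide, and describe the unobservable scenes.

## III. MAIN RESULTS

### A. Thresholds for the Number of Arrays

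A *rigid field* is a map $V(s)=\omega\times(s-p)+v$, and $\omega$ is its *angular velocity*. For $p\notin S$, define
$$Z(p)=\{\text{rigid fields }V:\ V(s)\times(s-p)=0\ \text{ for all }s\in S\}.$$
These fields preserve, to first order, every bearing taken from $p$. We call $p$ a *critical viewpoint* of $S$ if $Z(p)\ne\{0\}$.

A field $V\in Z(p_i)$ has the *range-rate vector* $\rho_i(V)=(V(s_k)\cdot u_i^k)_{k=1}^K$. Define the following subspaces of $\mathbb R^{K-2}$:
$$W_1=\operatorname{range}\bar T,\qquad W_i=\{\Pi\rho_i(V):V\in Z(p_i)\}\quad(i\ge2).$$

*Proposition:* In every scene,
$$\operatorname{null}J=\operatorname{null}\bar T+\sum_{i=2}^N\operatorname{null}\bar L_i+\dim(W_1\cap\dots\cap W_N). \tag{2}$$
In particular, (Suf) holds if and only if (Nec) holds and $W_1\cap W_j=\{0\}$ for some $j\ge2$.

The last term of (2) counts joint motions of all the arrays whose range changes cancel in every TDOA. Condition (Nec) does not detect them. They can occur only if every non-reference array is at a critical viewpoint, so we count those viewpoints next.

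Call $S$ *degenerate* if it lies on a circle, or if some line contains all but at most one of its points. Degenerate sets are planar, and all sets with $n\le3$ are degenerate. Put
$$m(4)=6,\qquad m(5)=3,\qquad m(n)=1\quad(n\ge6).$$

**Theorem 1.** A nondegenerate set of $n$ points has at most $m(n)$ critical viewpoints. The bound is attained for every $n\ge4$.

**Theorem 2.** If $S$ is nondegenerate and $N\ge m(n)+2$, then (Nec), observability and (Suf) are equivalent. Moreover,
$$\operatorname{null}J=\operatorname{null}\bar T+\sum_{i=2}^N\operatorname{null}\bar L_i .$$

*Proof.* The non-reference arrays occupy more than $m(n)$ positions. By Theorem 1, one of them, say $p_j$, is not critical. Then $W_j=\{0\}$, and the Proposition gives both claims. ∎

The next theorem shows that this equivalence cannot be extended to fewer arrays.

**Theorem 3.** There are scenes with nondegenerate $S$ and equally spaced emission times in which:

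(i) (Nec) holds and (Suf) fails, for every $n\ge4$ and $N=m(n)+1$;

(ii) (Nec) holds and the FIM is singular, for $N=2$ and every $n\ge5$, and also for $N=3$ and $n=5$.

The scenes are constructed in Section IV.

### B. Special Cases When Observability Is Impossible

In a Cartesian frame, define the *horopter* $H(D,h)$, for $D>0$ and $h\in\mathbb R$, by
$$H(D,h)=\Big\{\zeta=\frac{Dz}{z+\iota h}\Big\}\quad(h\ne0),\qquad H(D,0)=C\cup L. \tag{3}$$
Here $C$ is the circle $\{|\zeta-D/2|=D/2,\ z=0\}$ and $L$ is the line $\{\zeta=D\}$. This line is perpendicular to the plane of $C$ and meets $C$ at the point opposite the origin. For $h\ne0$ the horopter is a twisted cubic.

**Theorem 4.** Let $N\ge3$. Assume either that $n\ge17$, or that $n\ge6$ and $S$ is not on a circle. The FIM is singular if and only if at least one of the following holds.

(i) For some $v\ne0$, the vector $(v\cdot u_1^k)_k$ is affine in time.

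(ii) For some $i\ge2$, there is a Cartesian frame with origin $p_i$ in which all $s_k=(x_k,y_k,z_k)$ lie on a horopter $H(D,h)$, and $\big((hz_k-Dy_k)/d_i^k\big)_k$ is affine in time.

(iii) Some line contains all of $S$ except exactly one point $q$, and all non-reference arrays lie on the normal to the plane of $S$ through $q$.

The collinear and planar motions listed in [1], [2] all belong to family (i). The other two families contain scenes of a different kind.

**Theorem 5.** Let $K\ge5$ and let the emission times be arbitrary.

(i) There are $K$ distinct source positions, no four coplanar, and a point $p$ such that the FIM is singular whenever a non-reference array is at $p$. The number and positions of the other arrays do not matter.

(ii) For every $N\ge2$, some scene of the form in Theorem 4(iii), with $n=K$, satisfies (Nec) and has a singular FIM.

Thus no number of arrays allows the nondegeneracy assumption to be dropped from Theorem 2.

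*Remark 1.* Theorem 3 of the arXiv version of [1] uses a matrix with block rows $[\bar L_j\ \bar T]$ and $[0\ \bar T]$ when $N\ge3$. This matrix has full column rank whenever $\bar L_j$ and $\bar T$ do. The hypotheses of that theorem then reduce to (Nec), so Theorem 5(ii) is a counterexample to it as worded. The later formulation (Suf) of [2] is correct.

*Remark 2.* The measurement vector of [2] includes the reference DOA, although its rank conditions are derived without those rows. Suppose that they are added and that $S$ is not collinear. They force $v_1=0$ in (5) below, so the nullity becomes $\sum_i\operatorname{null}\bar L_i$. By Lemma 1 in the Appendix, the FIM is then singular exactly in case (ii) of Theorem 4, for every $N\ge2$ and $n\ge3$. For nondegenerate $S$, its nullity is at most $m(n)$.

## IV. EXACT EXAMPLES AND RESULTS

The following examples prove Theorem 3 and the attainment in Theorem 1. We take $t_k=k$. Each set $S$ is noncoplanar, hence nondegenerate.

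By Lemma 1, the space $Z(p_i)$ has dimension one at a critical viewpoint. It therefore suffices to exhibit one nonzero field there, with range-rate vector $\rho_i$. Then $\Pi\rho_i$ spans $W_i$, and $\bar L_i$ has full column rank exactly when $\rho_i$ is not affine in time.

### A. An Observable Case

*Example 1 ($n=4$, $N=7$).* Let $K=5$ and
$$s_1=s_5=(1,1,1),\quad s_2=(1,-1,-1),\quad s_3=(-1,1,-1),\quad s_4=(-1,-1,1).$$
Put the reference at the origin and the other arrays at $\pm2e_1,\pm2e_2,\pm2e_3$.

For $p=-2e_1$, the field $V(s)=(0,1,1)\times(s-e_1)$ satisfies
$$V(s_1)=V(s_2)=0,\qquad V(s_3)=-2(s_3-p),\qquad V(s_4)=2(s_4-p).$$
So $p$ is critical, with range rates proportional to $(0,0,-1,1)$ on the four vertices. By the symmetry of the tetrahedron, all six positions are critical. Their range rates are the permutations of this pattern, up to scale.

Since $s_5=s_1$, a function on $S$ is affine in time only if it is constant. The six patterns are not constant, and $v\cdot s/\sqrt3$ is constant on $S$ only for $v=0$. Hence (Nec) holds and $W_1=\mathbb R^3$.

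Each $W_j$ with $j\ge2$ is a line in $W_1$, so (Suf) fails. These lines are not all equal, so the scene is observable by (2).

### B. Unobservable Cases

*Example 2 ($n=5$, $N=4$ and $N=3$).* Let $\kappa\in(0,1/3)$ be a root of $81\kappa^3+126\kappa^2-16$, which changes sign on that interval. Put
$$a=\sqrt{1+\kappa},\qquad z_j=\sqrt{\frac{(2j/3)^2-\kappa^2}{\kappa+2}}\quad(j=1,2).$$
The equation for $\kappa$ is equivalent to $(\tfrac49-\kappa^2)(\tfrac{16}9-\kappa^2)=\kappa^2(\kappa+2)^2$, so $z_1z_2=\kappa$. Take
$$s_1=(a,1,0),\quad s_2=(a,-1,0),\quad s_3=(\kappa/a,0,0),\quad s_4=z_1e_3,\quad s_5=z_2e_3.$$
Any two of $s_1,s_2,s_3$ have inner product $\kappa$. Set $p_1=0$ and, for $l=1,2,3$,
$$p_{l+1}=s_l+(z_1+z_2)e_3,\qquad V_{l+1}(s)=(s_l\cdot s-\kappa)e_3-(e_3\cdot s)s_l .$$

The field $V_{l+1}$ is rigid because its linear part is skew-symmetric. It is vertical at $s_l$ and vanishes at the other two of $s_1,s_2,s_3$. Also,
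$$V_{l+1}(z_je_3)=-\kappa e_3-z_js_l=z_j(z_je_3-p_{l+1}).$$
Hence $p_2,p_3,p_4$ are critical. The first two range-rate vectors are
$$\rho_2=(-2,0,0,\tfrac23,\tfrac43),\qquad \rho_3=(0,-2,0,\tfrac23,\tfrac43).$$
Each of $\rho_2,\rho_3,\rho_4$ is nonzero and has two zero entries, so none is affine in time.

Suppose that $v\cdot u_1^k$ is affine in time. It is then constant, because $u_1^4=u_1^5=e_3$. The vectors $u_1^1,u_1^2,u_1^3$ are distinct points of the horizontal unit circle. So the horizontal part of $v$ and the constant both vanish, and then $v\cdot e_3=0$.

Thus (Nec) holds and $W_1=\mathbb R^3$, so (Suf) fails with these four arrays. Now remove array 4. Since
$$2\rho_2+\rho_3=(-4,-2,0,2,4)$$
is affine in time, we have $W_2=W_3\ne\{0\}$. By (2), the remaining three-array scene is unobservable, although it satisfies (Nec).

*Example 3 ($n=K\ge5$, $N=2$).* Put $p_2=0$ and $p_1=e_1/2$. Let the source move on the following arc of $H(1,1)$:
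$$\gamma(z)=\Big(\frac{z^2}{1+z^2},\ \frac{-z}{1+z^2},\ z\Big),\qquad z>0.$$
The field $V(s)=e_3\times s+(0,-1,1)$ satisfies $V(\gamma(z))=\gamma(z)/z$, so $p_2$ is critical. Its range rate and the direction from the reference are
$$\rho(z)=\sqrt{\frac{2+z^2}{1+z^2}},\qquad u(z)=\frac{\gamma(z)-p_1}{\sqrt{z^2+1/4}}. \tag{4}$$

The five functions $1$, $\rho$ and the components of $u$ are linearly independent. Indeed, suppose that $\alpha+\beta\rho+v\cdot u\equiv0$. Analytic continuation around $z=\iota\sqrt2$ changes only the sign of $\rho$, so $\beta=0$. Continuation around $z=\iota/2$ changes the sign of $u$, so $\alpha=0$. Finally, $v=0$ because $\gamma$ is not planar.

These functions are analytic, so their Wronskian is nonzero at some point. By Rolle's theorem and compactness, that point has an interval $I$ around it on which every nontrivial linear combination has at most four zeros.

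The function $F=\rho-e_3\cdot u$ is not constant on $I$. Choose $z_1,\dots,z_K\in I$ such that $(F(z_k))_k$ is affine in time and not constant, and put $s_k=\gamma(z_k)$.

If the samples of $\beta\rho+v\cdot u$ are affine in time, they agree with a combination of $1$ and $F$ at five or more points of $I$. The two functions are then identical, which forces $v=-\beta e_3$. Taking $\beta=0$ shows that $\bar T$ has full column rank. Taking $v=0$ shows the same for $\bar L_2$.

Thus (Nec) holds. However, $\Pi\rho_2=\bar Te_3\ne0$, so $W_1\cap W_2\ne\{0\}$. The FIM is singular and (Suf) fails.

## V. CONCLUSION

For nondegenerate source positions, the known necessary and sufficient observability conditions always coincide with at least 8, 5 or 3 arrays, for $n=4$, $n=5$ or $n\ge6$, respectively. These thresholds are optimal. With at least three arrays and seventeen source positions, every unobservable scene belongs to one of three explicit families.

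Two questions remain. We have not determined whether (Nec) alone implies observability for nondegenerate $S$ when $n=5$ and $N=4$, or when $n=4$ and $3\le N\le7$. We also do not know the best replacement for the number 17, which is used only for concyclic positions. Formula (2) decides each individual scene in these cases.

## APPENDIX

*Proof of the Proposition.* Write first-order variations with dots. The displacement measurements are stationary exactly when all $\dot s_k$ equal a common vector $v_1$. For $i\ge2$, write the variation of $R_i^{\mathrm T}$ as $x\mapsto R_i^{\mathrm T}(\omega_i\times x)$, and put
$$V_i(s)=\omega_i\times(s-p_i)+v_1-\dot p_i .$$
For given $v_1$, pose variations of array $i$ correspond bijectively to rigid fields $V_i$.

The vector $R_i^{\mathrm T}(s_k-p_i)$ varies by $R_i^{\mathrm T}V_i(s_k)$. Its direction is stationary for all $k$ exactly when $V_i\in Z(p_i)$. Its length varies by $V_i(s_k)\cdot u_i^k$, while $d_1^k$ varies by $v_1\cdot u_1^k$. The clock variations can cancel the difference exactly when it is affine in time, and they are then unique. Hence
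$$\ker J\cong\{(v_1,V_2,\dots,V_N):\ V_i\in Z(p_i),\ \ \Pi\rho_i(V_i)=\bar Tv_1\ \text{ for all }i\ge2\}. \tag{5}$$
The same computation with $v_1=0$ gives
$$\ker\bar L_i\cong\{V\in Z(p_i):\Pi\rho_i(V)=0\}. \tag{6}$$

Map each tuple in (5) to $\bar Tv_1$. The image is $W_1\cap\dots\cap W_N$. The kernel is the product of $\ker\bar T$ and the spaces (6). This proves (2). Applying (2) to arrays $1$ and $j$ gives the statement about (Suf). ∎

The proof of Theorem 1 uses three lemmas. The curve in the first is the classical horopter [7], [8], and we include its derivation.

**Lemma 1.** Let $S$ be noncollinear and let $p$ be critical. Then $Z(p)$ has dimension one. In a suitable Cartesian frame with origin $p$, it is spanned by
$$V(s)=e_3\times s+(0,-D,h),\qquad D>0, \tag{7}$$
and $S\subset H(D,h)$. In particular, $S$ lies on a circular cylinder parallel to the angular velocity. Conversely, at every $s\in H(D,h)\setminus\{0\}$, the field (7) is a multiple of $s$, with range rate $(hz-Dy)/\|s\|$.

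*Proof.* Take a nonzero $V\in Z(p)$. If its angular velocity were zero, all vectors $s-p$ would be parallel. So, after scaling $V$ and choosing the frame, we have (7) with $D\ge0$. For $s\ne0$, the equation $V(s)=\mu s$ with $\mu$ real reads $\iota(\zeta-D)=\mu\zeta$ and $h=\mu z$. Equivalently,
$$\zeta=\frac D{1+\iota\mu},\qquad h=\mu z.$$
If $D=0$, then $S$ is collinear, so $D>0$. Eliminating $\mu$ gives exactly $H(D,h)\setminus\{0\}$. The first equation gives the cylinder $|\zeta-D/2|=D/2$, and $V(s)\cdot s=hz-Dy$ gives the range rate.

For the dimension, fix three noncollinear points of $S$. For any $V\in Z(p)$, write $V(a)=\mu_a(a-p)$ at each of them. For each pair $a,b$, rigidity gives
$$\mu_a\,(a-p)\cdot(a-b)+\mu_b\,(b-p)\cdot(b-a)=0.$$
Every row of this $3\times3$ system is nonzero, since its entries sum to $\|a-b\|^2$. Every column contains a zero, so the rows are not all proportional. The rank is therefore at least two. A rigid field is determined by its values at three noncollinear points, so $\dim Z(p)\le1$. ∎

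**Lemma 2.** If $S$ is noncoplanar, distinct critical viewpoints have nonparallel angular velocities.

*Proof.* Fix a direction, and a frame in which it is $e_3$. Suppose that $p=(\zeta_p,z_p)$ is critical with angular velocity $e_3$. Its field is $V(s)=(\iota(\zeta-\zeta_0),h)$ for some $\zeta_0\in\mathbb C$ and $h\in\mathbb R$. At each point of $S$ there is a real $\mu$ with
$$\iota(\zeta-\zeta_0)=\mu(\zeta-\zeta_p),\qquad h=\mu(z-z_p).$$
Hence $(\zeta-\zeta_0)(z-z_p)=-\iota h(\zeta-\zeta_p)$ and $\operatorname{Re}\big[(\zeta-\zeta_0)\overline{(\zeta-\zeta_p)}\big]=0$. Thus, on $S$,
$$\zeta z=\zeta_0z+(z_p-\iota h)\zeta+\text{const},\qquad |\zeta|^2=\operatorname{Re}\big[\overline{(\zeta_0+\zeta_p)}\,\zeta\big]+\text{const}.$$
An affine function is determined by its values on a noncoplanar set. The first identity therefore determines $\zeta_0$ and $z_p$, and the second determines $\zeta_p$. ∎

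**Lemma 3.** If $h\ne0$, no four points of $H(D,h)$ are coplanar. In $H(D,0)=C\cup L$, any three collinear points lie on $L$, and any four coplanar points with no three collinear lie on $C$.

*Proof.* For $h\ne0$, multiply the functions $x,y,z,1$ on the curve by $z^2+h^2$. The results are $Dz^2$, $-Dhz$, $z^3+h^2z$ and $z^2+h^2$. These polynomials are linearly independent, so a plane meets the curve at most three times.

Now let $h=0$. A line in the plane of $C$ meets $C\cup L$ only on $C$, hence at most twice. Any other line except $L$ meets each of $C$ and $L$ at most once.

A plane containing $L$ has at most one point of $C$ off $L$. A plane that neither contains $L$ nor contains $C$ meets $C\cup L$ in at most three points. ∎

*Proof of Theorem 1.* Attainment was shown in Section IV. We prove the bound in four steps.

**Step 1: $S$ has four coplanar points.** By Lemmas 1 and 3, every critical viewpoint has $h=0$ and $S\subset C\cup L$. We show that $S$ determines $C$ and $L$.

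If three points of $S$ are collinear, they determine $L$. By nondegeneracy, at least two points of $S$ are off $L$, hence on $C$. They determine the plane of $C$, which is perpendicular to $L$. Together with the point where this plane meets $L$, they determine $C$.

If no three points are collinear, four coplanar points determine $C$. Some point of $S$ is off $C$, and it determines $L$.

The viewpoint is the point of $C$ opposite $C\cap L$, so there is at most one. In the remaining steps no four points of $S$ are coplanar. By Lemma 2, it suffices to count the directions of the angular velocities. We relabel $S$ as $\{s_1,\dots,s_n\}$.

**Step 2: $n=4$.** Let $\lambda_j$ be the barycentric coordinates of the tetrahedron, and put $b_j=\nabla\lambda_j$. For a critical viewpoint $p$ with field $V\neq0$, write $V(s_k)=\mu_k(s_k-p)$. Since $V$ is affine, its linear part satisfies
$$\omega\times x=\sum_k\mu_k(b_k\cdot x)(s_k-p).$$
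Take the inner product with $b_j$, and use $b_j\cdot(s_k-p)=\lambda_j(s_k)-\lambda_j(p)$. This gives
$$b_j\times\omega=\mu_jb_j-\lambda_j(p)\,g,\qquad g=\sum_k\mu_kb_k. \tag{8}$$
If $g=0$, then $b_j\times\omega$ is both parallel and orthogonal to $b_j$. It then vanishes for every $j$, which contradicts $\omega\ne0$. So $g\ne0$.

The inner product of (8) with $b_j\times g$ gives
$$(\omega\cdot g)\|b_j\|^2-(\omega\cdot b_j)(g\cdot b_j)=0.$$
Put $X=\omega g^{\mathrm T}+g\omega^{\mathrm T}$ and $E=(\operatorname{tr}X)I-X$. Then $E$ belongs to
$$\mathcal E=\{E=E^{\mathrm T}:\ b_j^{\mathrm T}Eb_j=0,\ j=1,\dots,4\}.$$
The matrix $X=\tfrac12(\operatorname{tr}E)I-E$ is nonzero and singular. Thus $E$ is a nonzero root of the cubic form
$$\Delta(E)=\det\big(\tfrac12(\operatorname{tr}E)I-E\big).$$

The vectors $b_1,b_2,b_3$ form a basis, and $b_4=-b_1-b_2-b_3$. In this basis, $\mathcal E$ consists of the forms with zero diagonal whose three off-diagonal entries sum to zero. So $\dim\mathcal E=2$, and $\mathcal E$ contains nonsingular matrices.

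We check that $\Delta$ is not identically zero on $\mathcal E$. Let $a,a'$ be the vectors of two opposite edges. Each $b_j$ is orthogonal to one of them, so $E=aa'^{\mathrm T}+a'a^{\mathrm T}$ lies in $\mathcal E$. Its eigenvalues are $0$ and $a\cdot a'\pm\|a\|\|a'\|$, which gives
$$\Delta(E)=-\|a\|^2\|a'\|^2\,(a\cdot a').$$
If this vanishes for all three pairs of opposite edges, the three matrices are traceless. They are not proportional, so they span $\mathcal E$. In that case $\Delta=-\det$ on $\mathcal E$, which is again not identically zero.

There are therefore at most three choices of $X$ up to scale. The factorization $x^{\mathrm T}Xx=2(\omega\cdot x)(g\cdot x)$ leaves at most two directions $\omega$ for each. This gives at most six viewpoints.

**Step 3: $n\ge6$.** We first record two facts valid for $n\ge5$. Call $w\in\mathbb R^n$ a *dependence* if $\sum w_k=0$ and $\sum w_ks_k=0$. Put
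$$M(w)=\sum_kw_k\big(\|s_k\|^2I-s_ks_k^{\mathrm T}\big).$$
For $V\in Z(p)$, the function $(s-p)\times V(s)$ vanishes on $S$. It differs from $(\|s\|^2I-ss^{\mathrm T})\omega$ by an affine function. Hence
$$M(w)\,\omega=0\quad\text{for every dependence }w. \tag{9}$$

Second, $M(w)\ne0$ for every nonzero dependence supported on at most six points. Otherwise, taking the trace gives $\sum w_k\|s_k\|^2=0$, and then $\sum w_ks_ks_k^{\mathrm T}=0$. So $w$ annihilates every polynomial of degree at most two. Given a point of the support, the remaining points of the support can be covered by two planes that avoid it, because no four points are coplanar. The product of the two plane equations shows that its weight is zero, a contradiction.

Suppose now that there are two critical viewpoints. Their angular velocities span a plane, which we take to be horizontal. By (9) and symmetry, every $M(w)$ is a multiple of $e_3e_3^{\mathrm T}$.

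If $n\ge6$, the dependences supported on six given points form a two-dimensional space. One of its nonzero members then has $M(w)=0$, which is impossible. So there is at most one viewpoint.

**Step 4: $n=5$.** We may assume that there are at least two critical viewpoints, and use the frame of Step 3. The dependence $w$ is unique up to scale, and $M(w)$ is a nonzero multiple of $e_3e_3^{\mathrm T}$. By (9), all critical angular velocities are horizontal.

For any horizontal $\omega=(\omega_1,\omega_2,0)$,
$$\sum_kw_k\|\omega\times s_k\|^2=\omega^{\mathrm T}M(w)\,\omega=0.$$
The functions on $S$ annihilated by $w$ are exactly the affine functions. Hence there is a unique representation
$$\|\omega\times s\|^2=g_1(\omega)x+g_2(\omega)y+g_3(\omega)z+g_0(\omega)\qquad(s\in S). \tag{10}$$
By linearity of interpolation, the $g_j$ are quadratic forms in $(\omega_1,\omega_2)$.

If $\omega$ belongs to a critical viewpoint, then $S$ lies on a cylinder $\|\omega\times(s-s_0)\|^2=\text{const}$ by Lemma 1. The linear part of this equation vanishes along $\omega$. Uniqueness in (10) gives
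$$g_1(\omega)\omega_1+g_2(\omega)\omega_2=0. \tag{11}$$
This is the usual cubic condition on the axis of a cylinder (compare [9]), restricted to horizontal directions. Unless it holds identically, it allows at most three directions.

Suppose that (11) holds identically. Put $\nu=(-\omega_2,\omega_1)$ and $r=(x,y)$. Then $(g_1,g_2)$ is $\nu$ times a linear form, which we write as $2\nu\cdot r_0$. Also, $\|\omega\times s\|^2=(\nu\cdot r)^2+\|\nu\|^2z^2$. Complete the square in (10) and compare quadratic forms in $\nu$. We obtain real symmetric $2\times2$ matrices $A,B$ such that
$$(r-r_0)(r-r_0)^{\mathrm T}=zA+B-z^2I_2\qquad\text{on }S. \tag{12}$$

The smallest eigenvalue of the left side is zero. So every point of $S$ satisfies
$$\lambda_{\min}(zA+B)-z^2=0.$$
This function of $z$ is strictly concave, because $\lambda_{\min}(zA+B)$ is a minimum of affine functions. It has at most two zeros. For each zero, (12) determines $r-r_0$ up to sign. Hence $n\le4$, a contradiction. There are therefore at most three viewpoints. ∎

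*Proof of Theorem 4.* Condition (i) says that $\bar T$ is rank deficient. It holds whenever $S$ is collinear, since $v$ can be chosen normal to a plane containing $S$ and $p_1$. For noncollinear $S$, Lemma 1 and (6) show that (ii) says that some $\bar L_i$ is rank deficient. So (i) and (ii) each make the FIM singular.

Suppose that (iii) holds, with line $\ell$. Let $\chi\in\mathbb R^K$ be the indicator of the emissions from $q$. Choose $v_1\ne0$ normal to a plane containing $\ell$ and $p_1$. Then $(v_1\cdot u_1^k)_k$ is a multiple of $\chi$.

A rotation field about $\ell$ vanishes on $\ell$, and at $q$ it is nonzero and normal to the plane of $S$. It therefore lies in $Z(p_i)$ for every $i\ge2$, with range-rate vector a nonzero multiple of $\chi$. Scaling it separately for each array gives a nonzero tuple in (5). So the FIM is singular. This argument applies to all $N\ge2$ and $n\ge3$.

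Conversely, suppose that the FIM is singular and that (i) and (ii) fail. Then $S$ is noncollinear and (Nec) holds, so the intersection in (2) is nonzero. Every non-reference array is thus critical, and each $W_i$ with $i\ge2$ is a line in $W_1$. By Theorem 1, the set $S$ is degenerate.

First let $S$ consist of points on a line $\ell$ and one further point $q$. By Lemma 3, each non-reference array has $h=0$, $L=\ell$ and $q\in C$. Let $f$ be the foot of the perpendicular from $q$ to $\ell$. The segment from $f$ to $p_i$ is a diameter of $C$. Hence $q-p_i$ is orthogonal to $q-f$, as well as to $\ell$. This is (iii).

Now let $S$ lie on a circle, which we scale and parametrize as $s(\theta)=(\cos\theta,\sin\theta,0)$. We show that $n\le16$, contrary to the assumptions. By Lemma 3, we have $p_j=s(\phi_j)$ for $j=2,3$. The space $Z(p_j)$ is spanned by $e_3\times(s+p_j)$, whose range rate at $s(\theta)$ is
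$$\rho_j(\theta)=\frac{\sin(\theta-\phi_j)}{|\sin((\theta-\phi_j)/2)|}=\pm2\cos\frac{\theta-\phi_j}2 .$$

Since $W_j\subset W_1$, there are vectors $v_j$ such that the samples of $\rho_j-v_j\cdot u_1$ are affine in time. A nontrivial combination of these two relations eliminates the time. Thus, for some $(c_2,c_3)\ne0$, some $\alpha$ and some $v$,
$$c_2\rho_2+c_3\rho_3-\alpha=\frac{v\cdot(s-p_1)}{\|s-p_1\|}\qquad\text{on }S. \tag{13}$$
The point $p_1$ is off the plane of the circle, because (i) fails. So the right side of (13) is analytic and $2\pi$-periodic in $\theta$.

Consider either open arc between $p_2$ and $p_3$. On it, $c_2\rho_2+c_3\rho_3$ equals a function $f(\theta)=a\cos(\theta/2)+b\sin(\theta/2)$. This function is nonzero because $p_2\ne p_3$. Every point of $S$ on the arc is a zero of
$$G(\theta)=(f(\theta)-\alpha)^2\,\|s(\theta)-p_1\|^2-\big(v\cdot(s(\theta)-p_1)\big)^2,$$
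a trigonometric polynomial of degree at most four in $\theta/2$.

If $G\equiv0$, then by analyticity $f-\alpha$ equals the right side of (13), up to one sign, on all of $\mathbb R$. This is impossible, since $f(\theta+2\pi)=-f(\theta)$. So each arc contains at most eight points of $S$, and $n\le16$. ∎

*Proof of Theorem 5.* (i) The function $\rho$ in (4) maps $(0,\infty)$ bijectively onto $(1,\sqrt2)$. Choose $z_k>0$ such that $(\rho(z_k))_k$ is affine in time and not constant. Put $s_k=\gamma(z_k)$ and $p=0$. No four positions are coplanar, by Lemma 3. By (6), the matrix $\bar L_i$ of an array at $p$ is rank deficient.

(ii) Put
$$s_k=(t_k,0,0)\ \ (k<K),\qquad s_K=(t_{K-1},1,0),\qquad p_1=e_3,\qquad p_i=s_K+i\,e_3\ \ (i\ge2).$$
This scene has the form in Theorem 4(iii), so its FIM is singular. Each $\rho_i$ is nonzero only at $k=K$, so every $\bar L_i$ has full column rank.

It remains to check $\bar T$. Suppose that $v\cdot u_1^k=\alpha+\beta t_k$ for all $k$, where $v=(v_x,v_y,v_z)$. For $k<K$, this reads
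$$v_xt_k-v_z=(\alpha+\beta t_k)\sqrt{1+t_k^2}.$$
Substitute $t_k=(\xi_k-\xi_k^{-1})/2$ with $\xi_k>0$. Then the polynomial
$$\beta\xi^4+2(\alpha-v_x)\xi^3+4v_z\xi^2+2(\alpha+v_x)\xi-\beta$$
has at least four distinct positive roots. If $\beta\ne0$, the product of its four roots is $-1$, which is impossible. Hence $\beta=0$, and the remaining cubic vanishes identically. This gives $\alpha=v_x=v_z=0$, and the equation for $k=K$ gives $v_y=0$. Thus (Nec) holds. ∎

## REFERENCES

[1] Y. He, J. Wang, D. Su, K. Nakadai, J. Wu, S. Huang, Y. Li, and H. Kong, "Observability analysis of graph SLAM-based joint calibration of multiple microphone arrays and sound source localization," *IEEE/SICE Int. Symp. System Integration*, 2023. arXiv:2210.05600.

[2] J. Wang, Y. He, D. Su, K. Itoyama, K. Nakadai, J. Wu, S. Huang, Y. Li, and H. Kong, "SLAM-based joint calibration of multiple asynchronous microphone arrays and sound source localization," *IEEE Trans. Robotics*, 2024. arXiv:2405.19813.

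[3] D. Su, H. Kong, S. Sukkarieh, and S. Huang, "Necessary and sufficient conditions for observability of SLAM-based TDOA sensor array calibration and source localization," *IEEE Trans. Robotics*, vol. 37, no. 5, pp. 1451–1468, 2021.

[4] C. Zhang, W. Pan, X. Han, and H. Kong, "Calibration of multiple asynchronous microphone arrays using hybrid TDOA," arXiv:2502.06195, 2025.

[5] H. Michel and P. Rives, "Singularities in the determination of the situation of a robot effector from the perspective view of 3 points," INRIA Research Report 1850, 1993.

[6] B. Pascual-Escudero, A. Nayak, S. Briot, O. Kermorgant, P. Martinet, M. Safey El Din, and F. Chaumette, "Complete singularity analysis for the perspective-four-point problem," *Int. J. Computer Vision*, vol. 129, pp. 1217–1237, 2021.

[7] S. Maybank, *Theory of Reconstruction from Image Motion*. Springer, 1993.

[8] J. M. Selig, "The complex of lines from successive points and the horopter," *IEEE Int. Conf. Robotics and Automation*, 2008.

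[9] O. Devillers, B. Mourrain, F. P. Preparata, and P. Trebuchet, "Circular cylinders through four or five points in space," *Discrete & Computational Geometry*, vol. 29, pp. 83–104, 2003.
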